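# Resolution limits for estimating the heights of link communities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic shape model summarises a network on $n$ nodes by a few link communities, or shapes, each with a single connection probability, its height. We ask whether the heights can be estimated as accurately as if the shapes were known. For fixed distinct heights and arbitrary shapes, the answer depends on the size $h$ of the smallest node community. Let $\kappa$ be the smallest Kullback–Leibler divergence between two heights. Oracle efficiency is possible above $h=2\log n/\kappa$ and impossible below it. Below this threshold the minimax error has order $\log n/n$ as long as $h\gg\sqrt{\log n}$, and we find its exact constant in a range that includes all such $h=o(\log n)$. For $h\ll\sqrt{\log n}$ the error is $n^{-1/2+o(1)}$, although the rate $1/n$ would remain available if the node labels were observed.

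## 1 Introduction

This paper determines how accurately the parameters of a stochastic shape model can be estimated. The model was introduced by Verdeyme and Olhede (2024) and is implemented in Song and Olhede (2026). It merges the blocks of a $k$-community block model into $s$ shapes and gives each shape one connection probability. If the shapes were known, these $s$ heights would be estimated with error of order $1/n$. Verdeyme and Olhede, following Gao et al. (2015), bound the squared error of the whole probability matrix when $k^2<n+s$. For fixed $s$ their bound is dominated by the cost of clustering, so it does not show whether the heights themselves behave like ordinary parameters.

For a fixed number of communities, Bickel et al. (2013) show that unknown labels cost nothing asymptotically. Castillo and Orbanz (2017) show that this fails uniformly when connection probabilities approach one another. We keep the heights apart and let the communities become small, which is when pooling blocks matters most. Earlier work with many communities mainly concerns the labels. Choi et al. (2012) allow $k$ of order $\sqrt n$, and Rohe et al. (2014) reach polylogarithmic community sizes by pooling all off-diagonal blocks. Chen and Xu (2016) locate the recovery threshold for planted partitions up to constants.

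The constant $2/\kappa$ is familiar from the detection and recovery of a single dense community (Arias-Castro and Verzelen, 2014; Hajek et al., 2017). We show that it is the threshold for efficient estimation uniformly over all arrangements of shapes, with no assumption of assortativity or rank. Exact recovery can still be impossible above this threshold, so we cannot recover the shapes first and then plug them in. The main step is instead a pair of counting lemmas for the shape assignments near a given one.

Section 2 gives the model and the main results. Section 3 constructs the estimators and states the lemmas behind their performance. Section 4 discusses the role of the node communities. The proofs are in the appendices.

## 2 Modelling assumptions and main results

### 2.1 The stochastic shape model

Let $A$ be the adjacency matrix of a simple graph on $[n]$. We write $e$ for a pair of distinct nodes and $N=\binom n2$.

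**Definition 2.1.** A *shape assignment of resolution $h$* is a map $w:[n]^2\to[s]$ of the form $w(i,j)=u(z_i,z_j)$, where $u$ is symmetric and every node community $z^{-1}(b)$ has at least $h$ nodes. The set of these maps is $\mathcal W_h$. Given $w$ and heights $\theta_1,\dots,\theta_s$, the variables $A_e\sim\operatorname{Bernoulli}(\theta_{w(e)})$ are independent.

Shape $c$ contains $N_c(w)$ pairs and has area $\alpha_c(w)=N_c(w)/N$. Its edge density is $\bar A_c(w)$. At the true $w$, this density is the *oracle estimator*.

Fix $s\ge2$, numbers $0<q_1<\dots<q_s<1$, and $0<\alpha\le s^{-2}$. We use the local parameter space
$$\Theta_h=\{(w,\theta):\ w\in\mathcal W_h,\ \ \alpha_c(w)\ge\alpha\ \text{ and }\ |\theta_c-q_c|\le1/\log n\ \text{ for all }c\}.$$
The minimax error of height $c$, weighted by its area, is
$$R_c=\inf\Big\{r:\ \inf_{\hat\theta_c}\ \sup_{\Theta_h}\ \mathbb P\big(\alpha_c(w)\,|\hat\theta_c-\theta_c|>r\big)\le\tfrac14\Big\}.$$
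Estimators may be randomised, and any level in $(0,1/2)$ could replace $1/4$. Limits are taken as $n\to\infty$ with $h=h_n$. All $O$ and $o$ terms are uniform over the assignments and heights involved.

Let $K_{dc}=\operatorname{KL}(\operatorname{Bernoulli}(q_d)\,\|\operatorname{Bernoulli}(q_c))$, and set
$$\kappa=\min_{c\ne d}K_{dc},\qquad \gamma_c^\pm=\frac{|q_{c\pm1}-q_c|}{K_{c\pm1,c}},$$
with $\gamma_1^-=\gamma_s^+=0$. The minimum is attained at neighbouring heights. By convexity of the divergence, for all $c$ and $d$,
$$q_d-q_c\le\gamma_c^+K_{dc},\qquad q_c-q_d\le\gamma_c^-K_{dc}.\tag{1}$$

### 2.2 Minimax error of the heights

Fix $0<\varepsilon<1$. The first result locates the resolution at which the shapes stop costing anything.

**Theorem 2.1.** (i) If $h\ge(2+\varepsilon)\log n/\kappa$, there is an estimator such that
$$n\big(\hat\theta_c-\bar A_c(w)\big)\to0\quad\text{in probability, for every }c,$$
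uniformly over $\Theta_h$. Moreover, $w$ can be estimated with $o(n)$ misassigned pairs, with probability tending to one.

(ii) If $h\le(2-\varepsilon)\log n/\kappa$, then $\max_cR_c\ge C\log n/n$ for some $C>0$ and all large $n$.

In case (i), the variables $\sqrt{N_c(w)}\,(\hat\theta_c-\theta_c)$ are asymptotically independent and normal, with variances $q_c(1-q_c)$. Binomial confidence intervals are then valid as if the shapes had been given. The next result measures the error below the threshold.

**Theorem 2.2.** If $h^2/\log n\to\infty$, then
$$R_c\le\big(\gamma_c^++\gamma_c^-+o(1)\big)\frac{\log n}{n}.$$
Equality holds if also $hK_{dc}\le(2-\varepsilon)\log n$ for each neighbour $d=c\pm1$ in $[s]$.

The constant does not depend on $h$. For two shapes, $\max_cR_c$ is asymptotic to $(q_2-q_1)\log n/(\kappa n)$ throughout the range $\sqrt{\log n}\ll h\le(2-\varepsilon)\log n/\kappa$. It then drops abruptly to the oracle order $1/n$. At finer resolutions the exponent itself changes.

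**Theorem 2.3.** If $h^2\ge2s-1$, then $R_c=O(\sqrt{\log n/n})$. If also $h^2=o(\log n)$, then $R_c=n^{-1/2+o(1)}$.

Verdeyme and Olhede take all communities to have exactly $h$ nodes. The theorems also hold for that subclass, with one change: when $h\asymp\log n$, our lower bound in Theorem 2.2 may lose a factor of at most two.

## 3 Estimation and performance

### 3.1 Methodology

One estimator gives the upper bounds in Theorems 2.1 and 2.2. The classes $\mathcal W_h$ decrease with $h$, so in constructing and analysing it we may assume
$$h^2/\log n\to\infty,\qquad h\le3\log n/\kappa.\tag{2}$$
Put $m_0=n/\sqrt h$.

Two nodes are *$w$-twins* if their rows in $w$ coincide. For each $w\in\mathcal W_h$, fix a partition of the nodes into sets of twins with sizes in $[h,2h)$. From now on these sets are the *$w$-communities*. A *block* of a partition is the set of pairs between two parts or inside one part.

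For $w,w'\in\mathcal W_h$, let $D$ be the set of pairs on which they differ, and call $m=|D|$ their distance. A *cell* is a non-empty intersection of a $w$-community and a $w'$-community. It is *small* if it has fewer than $\sqrt h$ nodes, and *large* otherwise. Let $v(w'\mid w)$ count the nodes $i$ in small cells for which some $w'$-community $b$ satisfies
$$\#\{j\in b:\ w(i,j)\ne w'(i,j)\}\ge(1-h^{-1/4})|b|.\tag{3}$$
These are the nodes whose new labels are expensive to describe. Define
$$\lambda(w'\mid w)=\begin{cases}v(w'\mid w)\log n,&h\ge\log n/\kappa,\\ n\log n,&h<\log n/\kappa.\end{cases}$$

The estimator has two steps. First, put each pair in a set $I$ independently with probability $\eta=(\log n/h^2)^{1/4}$. Compute a pilot assignment
$$w_0\in\operatorname*{argmin}_{w\in\mathcal W_h}\sum_{e\in I}(A_e-q_{w(e)})^2.$$
For two candidates $w,w'$, set
$$J(w,w')=\{e\in D\setminus I:\ w(e)\ne w_0(e)\}.$$
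Wherever two candidates disagree, at least one of them disagrees with the pilot. Hence
$$D\setminus I=J(w,w')\cup J(w',w).\tag{4}$$

Second, test the candidates on the remaining data. Let $f_c$ be the $\operatorname{Bernoulli}(q_c)$ mass function. Let $\rho=\rho_n$ tend to zero slowly, as specified in Appendix B.

**Definition 3.1.** An assignment $w\in\mathcal W_h$ with all areas at least $\alpha$ is *admissible* if the following hold for every $w'\in\mathcal W_h$ at distance $m\ge m_0$.

- **(C1)** $|D\cap I|\le\rho\,(m+\lambda(w'\mid w))$.
- **(C2)** For all labels $c,d,c_0$ with $c\notin\{d,c_0\}$,
$$\Big|\sum_{e\notin I:\ (w,w',w_0)(e)=(c,d,c_0)}(A_e-q_c)\Big|\le\rho m.$$
- **(C3)** $\displaystyle\sum_{e\in J(w',w)}\log\frac{f_{w'(e)}(A_e)}{f_{w(e)}(A_e)}\le\lambda(w'\mid w)+\rho m$.

We take $\hat\theta_c$ to be the midpoint of the smallest and largest values of $\bar A_c(w)$ over admissible $w$. If no assignment is admissible, we set $\hat\theta=q$.

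### 3.2 Rates of convergence

*An upper bound for $h\gg\sqrt{\log n}$.* The first lemma counts the assignments near $w$. Its first part is the source of the constant $2$.

**Lemma 3.1.** Assume (2), and let $w\in\mathcal W_h$.

(i) If $w'$ is at distance $m$, then $v(w'\mid w)+v(w\mid w')\le(2+o(1))\,m/h$.

(ii) At most $\exp\{n\log n+O(m\log n/h^2)\}$ assignments are at distance $m$.

(iii) If $h\ge\log n/\kappa$ and $m\ge m_0$, at most $\exp\{v\log n+o(m)\}$ of them have $v(w'\mid w)=v$.

The second lemma shows that these assignments have far fewer essentially different restrictions to a fixed sparse set. They therefore cannot overfit the data on the pairs where the pilot is wrong.

**Lemma 3.2.** Assume (2). Let $w\in\mathcal W_h$ and $m\ge m_0$, and let $X$ be a set of at most $n\log^2n$ pairs. There is a family of $\exp\{o(m)\}$ maps $X\to[s]$ such that every $w'$ at distance $m$ from $w$ agrees with one of them on all but $o(m)$ pairs of $X$.

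**Proposition 3.1.** Assume (2). The true assignment is admissible with probability tending to one. If $w$ and $w'$ are both admissible and at distance $m\ge m_0$, then
$$\sum_{e\in J(w',w)}K_{w'(e),w(e)}\le\lambda(w'\mid w)+o(m)\tag{5}$$
and
$$\kappa m\le(1+o(1))\big(\lambda(w'\mid w)+\lambda(w\mid w')\big).\tag{6}$$

*An upper bound for small communities.* Let $h_0=\lceil\sqrt{2s-1}\,\rceil$. For a partition $\pi$ of the nodes into sets with sizes in $[h_0,2h_0)$, and for $1\le j\le2s-1$, define
$$U_j(\pi)=\frac1N\sum_B|B|\binom{|B|}{j}^{-1}\sum_{F\subset B,\ |F|=j}\ \prod_{e\in F}A_e,$$
where $B$ runs over the off-diagonal blocks. Let $\hat\pi$ maximise $U_2$. Choose a probability measure on $[0,1]$ with at most $s$ atoms whose first $2s-1$ moments are closest to the $U_j(\hat\pi)$ in maximum norm. Its ordered atoms are the estimator in Theorem 2.3. This last step is the method of moments for mixtures (Lindsay, 1989; Wu and Yang, 2020).

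This estimator does not use $q$, so it also removes the need to know $q$ in Section 3.1. Following Le Cam's discretisation device, round it to a grid of mesh $1/\log n$ and use the result as the centre. With probability tending to one, the result is one of at most $2^s$ deterministic points within $1/\log n$ of $\theta$. Our bounds apply at each of these, since they are locally uniform in $q$.

*Lower bounds.* Small pieces of shape $d$ can be scattered inside shape $c$ without being noticed, provided that height $c$ moves to preserve the edge density.

**Lemma 3.3.** Fix $c\ne d$, and let $p=p(\delta)$ solve $(1-\delta)p+\delta q_d=q_c$. Each of the following graphs is at total variation distance $o(1)$ from the Erdős–Rényi graph $G(n,q_c)$.

(i) Let $g\asymp\log n$ divide $n$, with $gK_{dc}\le(2-\varepsilon)\log n$, and put $\delta=(g-1)/(n-1)$. Partition the nodes uniformly into sets of size $g$. Use edge probability $q_d$ inside the parts and $p$ elsewhere.

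(ii) Let $h\ge2$ divide $n$, with $h^2=o(\log n)$, and put $\delta=n^{-1/2-\varepsilon}$. Partition the nodes uniformly into sets of size $h$. Independently for each block, use edge probability $q_d$ with probability $\delta$, and $p$ otherwise.

The proof is a second moment calculation of the kind used for planted partitions by Banks et al. (2016). In (i) it is truncated as in Butucea and Ingster (2013) and Arias-Castro and Verzelen (2014).

## 4 The role of the node communities

Both losses of accuracy come from the unknown node labels. If $z$ is known but $u$ is not, the moment estimator can be computed at a true partition. The proof in Appendix B then needs no union bound, and it gives error $O_{\mathbb P}(1/n)$ whenever $h^2\ge2s-1$.

Efficiency nevertheless does not require exact recovery. Take $q=(1/4,3/4)$, for which the threshold is $4\log n/\log3\approx3.64\log n$. Suppose two random halves of a group of order $n$ nodes differ only in the shape joining them to one community of size $h$. Even with all other labels known, each node of the group is misclassified with probability $(3/4)^{(1+o(1))h/2}$. Exact recovery therefore fails for $h\le6.9\log n$, well above the efficiency threshold.

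## 5 Conclusion

For fixed distinct heights, the minimax error passes through the orders $n^{-1/2+o(1)}$, $\log n/n$ and $1/n$ as the node communities grow. The second transition is sharp and occurs at $h=2\log n/\kappa$.

We have not determined the exponent in the window $h\asymp\sqrt{\log n}$, nor the constant for a height when one of its neighbours violates the condition in Theorem 2.2. The estimators use exhaustive search, and we make no claim about polynomial time.

## Appendix A. Auxiliary results

### A.1 Comparing two assignments

Call $(i,j)\in[n]^2$ a *mismatch* if $w(i,j)\ne w'(i,j)$. Let $m_i$ be the number of mismatches in row $i$, and let $M=\sum_im_i$. Distinct rows of an assignment differ on a whole community. Therefore
$$i,j\text{ are twins under exactly one of }w,w'\quad\Longrightarrow\quad m_i+m_j\ge h.\tag{7}$$

Diagonal mismatches are negligible. To see this, call $i$ *moved* if $m_i\ge h/2$, so that at most $2M/h$ nodes are moved. Suppose $i$ is unmoved and $(i,i)$ is a mismatch. By (7), every unmoved $j$ in its $w'$-community is its twin under both assignments, so $(i,j)$ is a mismatch too. That community thus has fewer than $h/2$ unmoved nodes, and hence more moved nodes than unmoved ones. It follows that there are at most $4M/h$ diagonal mismatches, and
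$$M=(2+o(1))\,m.\tag{8}$$

Fix $w$ and $m\ge m_0$. We say that a piece of information *costs* $x$ if it has at most $\exp(x)$ possible values, given what has already been described. By the usual bound on binomial coefficients, a subset of $O(m/h)$ elements from a set of size $n(\log n)^{O(1)}$ costs
$$O\big((m/h)\log\log n\big)=o(m).\tag{9}$$

We describe the block matrix $u'$ of $w'$ through sampled nodes, a device familiar from graph property testing (Goldreich et al., 1998). From each $w'$-community $b$, draw $\ell\ge2$ independent uniform *probes* $j_{b,1},\dots,j_{b,\ell}$. Let

- $Z_1$ count the $(b,t)$ for which $j_{b,t}$ is not a $w$-twin of $j_{b,1}$;
- $Z_2$ count the $(a,b)$ for which $u'(a,b)\ne w(j_{a,1},j_{b,2})$.

By (7) and Markov's inequality, $\mathbb EZ_1\le2\ell M/h^2$. Also $\mathbb EZ_2\le M/h^2$.

Number the $w'$-communities in the order of the $w$-twin classes of their first probes. There are at most $4^{n/h}$ possibilities for the resulting non-decreasing sequence of classes. Then list the exceptions counted by $Z_1$ and $Z_2$, with their correct classes or values. This determines $u'$ and all the rows $w(j_{b,t},\cdot)$, at cost
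$$O\big(n/h+(1+Z_1+Z_2)\log n\big).\tag{10}$$
Note that $n/h=o(m)$.

### A.2 The counting lemmas

**Proof of Lemma 3.1.** (i) Each node $i$ counted by $v(w'\mid w)$ chooses a $w'$-community $b'(i)$ satisfying (3). It puts one charge on each mismatch $(i,j)$ with $j\in b'(i)$. Each node counted by $v(w\mid w')$ does the same with a $w$-community $b(i)$. Writing $V$ for the sum of the two counts, the total charge is at least $V(h-h^{3/4})$.

A mismatch $(i,j)$ is charged twice only if $j$ lies in the cell $b(i)\cap b'(i)$. If this cell is large, then $j$ has placed no charges, and we move one charge to $(j,i)$. If it is small, we discard one charge, losing fewer than $\sqrt h$ charges for each $i$. Every mismatch now carries at most one charge. Thus $V(h-h^{3/4}-\sqrt h)\le M$, and (8) applies.

(ii) There are at most $n^n$ partitions into $w'$-communities. On each block, take a most frequent value of $w$ as the default. A block on which $w'$ has another value contributes at least $h(h-1)/4$ pairs to $D$. There are thus $O(m/h^2)$ such blocks, each costing $O(\log n)$.

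(iii) Here $h\asymp\log n$. Take $\ell=\lceil\sqrt h\,\rceil$. Let $x_{ib}$ be the fraction of $j\in b$ for which $(i,j)$ is a mismatch, so that $\sum_{i,b}x_{ib}\le M/h$. Let

- $Z_3$ count the $(i,b,t)$ for which $(i,j_{b,t})$ is a mismatch;
- $Z_4$ count the $(i,b)$ with $x_{ib}<1-h^{-1/4}$ for which all $\ell$ probes give mismatches.

Then
$$\mathbb EZ_3\le\ell M/h,\qquad \mathbb EZ_4\le(M/h)\exp\{-(\ell-1)h^{-1/4}\}=o(m/h).$$
Fix probes for which each of $Z_1,\dots,Z_4$ is at most five times the bound on its mean. The cost (10) is then $o(m)$.

Let $F$ be the set of nodes satisfying (3) for some $b$. It is a union of cells and has at most $2M/h$ elements, so it costs $o(m)$ by (9). We describe the $w'$-communities of three kinds of node directly.

1. The $v$ nodes of $F$ in small cells cost $v\log n$. Marking them within $F$ costs $o(m)$.
2. For a node of $F$ in a large cell, name the first node of its cell within its $w$-community, at cost $\log(2h)$. Then give the communities of these first nodes, of which there are at most $|F|/\sqrt h$. The total cost is $o(m)$.
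3. Name the nodes counted in $Z_4$ and their communities. This costs $O((1+Z_4)\log n)=o(m)$.

For any other node $i$ and any $b$, at least one probe gives no mismatch. The value of $w'(i,\cdot)$ on $b$ is therefore among the known values $w(i,j_{b,t})$. If these all agree, nothing needs describing. They disagree for at most $Z_3$ choices of $(i,b)$, which cost $O(\ell m/h)=o(m)$ in total.

We now know the row of $u'$ belonging to each remaining node. Assign the node to any community with that row. Since $u'$ is symmetric, the resulting assignment is $w'$ whichever choices are made. ∎

**Proof of Lemma 3.2.** Take $\ell=2$, and fix probes with $Z_1+Z_2=O(m/h^2)$. By (10) and (2), $u'$ costs $o(m)$. Call $i$ *heavy* if $m_i>\log^2n$. Naming the heavy nodes and their $w'$-communities costs $O(m/\log n)$, and it determines $w'$ on pairs of heavy nodes.

For the other pairs we use hashing, in the manner of Bloom (1970). Colour the $w'$-twin classes independently and uniformly with $H=\lceil\log^6n\rceil$ colours. Write $\varphi(j)$ for the colour of the class of $j$.

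In each $w$-community $a$, choose a node $r(a)$ with the smallest $m_i$. By (7), a node $i\in a$ that is not a $w'$-twin of $r(a)$ is moved. So $\varphi$ is described by one colour per $w$-community and at most $2M/h$ exceptions. By (9), this costs $(n/h)\log H+o(m)=o(m)$.

For $i\in a$ and $r=r(a)$, form the lists
$$\Lambda_i=\{(\varphi(j),w'(i,j)):\ w'(i,j)\ne w'(r,j)\},$$
$$\Lambda^a=\{(\varphi(j),w'(r,j)):\ w'(r,j)\ne w(r,j)\}.$$
The nodes $j$ in the first definition form a union of $w'$-twin classes, and there are at most $m_i+m_r\le2m_i$ of them. So at most $2m_i/h$ classes contribute to $\Lambda_i$. At most $m_r$ classes contribute to $\Lambda^a$, and $\sum_am_{r(a)}\le M/h$. The lists therefore have at most $3M/h$ entries in total, and they cost $o(m)$ by (9).

Consider a pair $\{i,j\}\in X$ with $i\in a$ not heavy. Look for $\varphi(j)$ first in $\Lambda_i$ and then in $\Lambda^a$, and output the value found. If it appears in neither, output $w(i,j)$, which equals $w(r,j)$. The output is $w'(i,j)$ unless a different class contributing to these two lists has colour $\varphi(j)$. That event has probability at most $3m_i/H\le3/\log^4n$. Some colouring therefore makes at most $3n/\log^2n=o(m)$ errors on $X$. The maps decoded from all possible descriptions form the required family. ∎

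### A.3 Overlap of random partitions

**Lemma A.1.** Let $2\le g=O(\log n)$ divide $n$, and put $\delta_g=(g-1)/(n-1)$. Let $\pi,\pi'$ be independent uniform partitions into sets of size $g$. Suppose that $\omega(1)=1$, $\omega(j)\ge1$, $\omega(2)=O(1)$ and
$$\sum_{j=3}^gn^2(\mathrm e^2g^2/n)^j\,\omega(j)\to0.\tag{11}$$
Then, with the product running over the cells $S$ of $\pi$ and $\pi'$,
$$\mathbb E\prod_S\omega(|S|)\le(1+o(1))\exp\{(\omega(2)-1)\delta_g^2N\}.$$

**Proof.** Fix $\pi$. Consider families of disjoint sets $S$, each of size at least two and contained in a part of $\pi$. The product is at most the sum of $\prod_S(\omega(|S|)-1)$ over those families whose members also lie in parts of $\pi'$.

Place the nodes into $\pi'$ one at a time. A family covering $x$ nodes qualifies with probability at most
$$\frac{n^x}{n(n-1)\cdots(n-x+1)}\prod_S\delta_g^{|S|-1}\le\mathrm e^{x^2/n}\prod_S\delta_g^{|S|-1}.$$
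Let $\Psi(y)=\sum_S(\omega(|S|)-1)\delta_g^{|S|-1}y^{|S|}$, summed over all subsets of parts of $\pi$ with $|S|\ge2$. There are $\delta_gN$ such sets of size two and at most $ng^j$ of size $j$. By (11),
$$\Psi(y)=y^2(\omega(2)-1)\delta_g^2N+o(1)\qquad\text{for }y\in\{1,\mathrm e^2\}.$$
Families with $x\le n^{1/3}$ contribute at most $\exp\{n^{-1/3}+\Psi(1)\}$. For the others, $x^2/n\le2x-n^{1/3}$, so they contribute at most $\exp\{-n^{1/3}+\Psi(\mathrm e^2)\}=o(1)$. ∎

## Appendix B. Upper bounds

**Proof of Proposition 3.1.** Choose $\rho\to0$ so slowly that $\rho\log(1/\eta)\ge3$, that $\rho\log n\to\infty$, and that all the $o(m)$ terms in Lemmas 3.1 and 3.2, including $O(m\log n/h^2)$, are $o(\rho^2m)$.

Let $w$ be the true assignment and let $w'$ be at distance $m$. The pilot criterion at $w'$ minus its value at $w$ is a sum of $m$ independent bounded variables. Each has mean at least a positive constant times $\eta$. By Hoeffding's inequality, the sum is non-positive with probability at most $\exp(-C\eta^2m)$ for some $C>0$.

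Lemma 3.1(ii) bounds the number of such $w'$ by $\exp\{n\log n+O(\eta^4m)\}$. By (2), $\eta^2\log n\to\infty$. Summing over $m>n\log^2n$ shows that, with probability tending to one, the set $X=\{e:w(e)\ne w_0(e)\}$ has at most $n\log^2n$ elements.

For given $m\ge m_0$ and $\lambda=\lambda(w'\mid w)$, Lemma 3.1 allows at most $\exp\{\lambda+o(\rho^2m)\}$ assignments $w'$. There are at most $n^3$ values of $(m,\lambda)$. We check the three conditions by union bounds.

*Condition (C1).* We have $\mathbb E\,\eta^{-|D\cap I|}\le\mathrm e^m$. The failure probability for one $w'$ is thus at most $\exp\{m-3(m+\lambda)\}$, which suffices.

*Condition (C2).* Condition on $I$ and on the data in $I$. This fixes $w_0$ and $X$, and leaves the law of the other data unchanged. The set of summation lies in $X$, because $c\ne c_0$. It has at most $m$ elements, because $c\ne d$.

By Lemma 3.2, it differs in $o(\rho m)$ pairs from one of $\exp\{o(\rho^2m)\}$ fixed sets. Each of these consists of at most $2m$ pairs of shape $c$ outside $I$. On each, the sum of $A_e-\theta_c$ exceeds $\rho m/2$ in absolute value with probability at most $2\exp(-\rho^2m/4)$. Replacing $\theta_c$ by $q_c$ changes the sum by $O(m/\log n)=o(\rho m)$.

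*Condition (C3).* Under the same conditioning, $J(w',w)$ is fixed for each $w'$. Each ratio $f_{w'(e)}(A_e)/f_{w(e)}(A_e)$ has mean $1+O(1/\log n)$. Markov's inequality bounds the failure probability by $\exp\{-\lambda-\rho m+O(m/\log n)\}$, which again suffices.

Now let $w,w'$ be any two admissible assignments with $m\ge m_0$. The quantity $\log(f_d(A_e)/f_c(A_e))$ is an affine function of $A_e$, and this function takes the value $K_{dc}$ at $q_d$. By (C2) for $w'$, the left side of (C3) for $w$ equals the left side of (5) up to $O(\rho m)$. This proves (5).

Add (5) to the same inequality with $w$ and $w'$ exchanged. By (4),
$$\kappa\,|D\setminus I|\le\lambda(w'\mid w)+\lambda(w\mid w')+o(m).$$
Together with (C1), this gives (6). ∎

In the next two proofs, $w^*$ is the true assignment, and we work on the event that it is admissible.

**Proof of Theorem 2.1(i).** Suppose two admissible assignments are at distance $m\ge m_0$. By (6) and Lemma 3.1(i),
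$$\kappa m\le(2+o(1))\frac{m\log n}{h}\le\frac{2+o(1)}{2+\varepsilon}\,\kappa m,$$
which is impossible for large $n$. Every admissible assignment is therefore within distance $m_0=o(n)$ of $w^*$. Its shape averages differ from the oracle averages by $O(m_0/n^2)=o(1/n)$, and so does $\hat\theta$. ∎

**Proof of the upper bound in Theorem 2.2.** Since $\lambda\le n\log n$, inequality (6) shows that any two admissible assignments $w,w'$ are at distance $O(n\log n)$. Put $T(w)=\sum_{w(e)=c}(A_e-q_c)$. We claim that
$$T(w')-T(w)\le(\gamma_c^++\gamma_c^-+o(1))\,n\log n.\tag{12}$$
This is immediate if $m<m_0$. Otherwise write
$$T(w')-T(w)=\sum_{e\in D}\big(\mathbf 1\{w'(e)=c\}-\mathbf 1\{w(e)=c\}\big)(A_e-q_c),$$
and split $D$ into three parts.

- Pairs in $I$ contribute $o(n\log n)$, by (C1).
- On $J(w,w')$, condition (C2) for $w$ lets us replace $A_e$ by $q_{w(e)}$, with error $o(n\log n)$. Only pairs with $w'(e)=c$ then contribute. By (1), each contributes at most $\gamma_c^+K_{w(e),w'(e)}$. By (5) with the roles exchanged, the total is at most $(\gamma_c^++o(1))n\log n$.
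- The remaining pairs have $w_0(e)=w(e)$ and lie in $J(w',w)$. Condition (C2) for $w'$ lets us replace $A_e$ by $q_{w'(e)}$. Only pairs with $w(e)=c$ then contribute, each at most $\gamma_c^-K_{w'(e),w(e)}$. By (5), the total is at most $(\gamma_c^-+o(1))n\log n$.

This proves (12).

With probability tending to one, $T(w^*)=O(n^2/\log n)$. For admissible $w$, both $T(w)$ and $N_c(w)$ differ from their values at $w^*$ by $O(n\log n)$. Hence
$$\bar A_c(w)=q_c+T(w)/N_c(w^*)+O(1/n).$$
By (12), the admissible averages span an interval of length at most $(\gamma_c^++\gamma_c^-+o(1))\,n\log n/N_c(w^*)$. This interval contains $\bar A_c(w^*)=\theta_c+O_{\mathbb P}(1/n)$, and $\hat\theta_c$ is its midpoint. Since $N_c(w^*)\sim\alpha_c(w^*)n^2/2$, the bound follows. ∎

**Proof of the upper bound in Theorem 2.3.** Put $\epsilon_n=\sqrt{\log n/n}$ and $\mu_j=\sum_c\alpha_c(w)\theta_c^j$. Each $U_j(\pi)$ is a sum of at most $n^2$ independent terms of size $O(n^{-2})$, and there are at most $n^n$ partitions. By Hoeffding's inequality, with probability tending to one, all the $U_j(\pi)$ are within $O(\epsilon_n)$ of their means.

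Let $\bar\theta_B$ be the mean of $\theta_{w(e)}$ over $B$. Direct calculation gives
$$\mathbb EU_2(\pi)=\mu_2-\frac1N\sum_B\frac{|B|}{|B|-1}\sum_{e\in B}(\theta_{w(e)}-\bar\theta_B)^2+O(1/n).$$
The double sum vanishes for a partition into twins, which exists because $h\ge h_0$. Each block on which $w$ is not constant adds at least a positive constant to it. So $\hat\pi$ has $O(n^2\epsilon_n)$ such blocks, and $U_j(\hat\pi)=\mu_j+O(\epsilon_n)$ for all $j\le2s-1$.

The moments of the fitted measure are therefore within $O(\epsilon_n)$ of the $\mu_j$. Write its atoms as $\hat\theta_1\le\dots\le\hat\theta_s$, with repetitions if necessary. The polynomial
$$P(x)=\prod_d(x-\hat\theta_d)\prod_{d\ne c}(x-\theta_d)$$
has degree $2s-1$ and bounded coefficients. Its integral is zero under the fitted measure and $\alpha_c(w)P(\theta_c)$ under the true one. Hence $\prod_d|\theta_c-\hat\theta_d|=O(\epsilon_n)$ for every $c$.

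Each true height thus has a fitted atom within $o(1)$. The $s$ heights are separated, so this atom is $\hat\theta_c$, and the other factors are bounded away from zero. Therefore $|\hat\theta_c-\theta_c|=O(\epsilon_n)$. ∎

## Appendix C. Lower bounds

**Proof of Lemma 3.3.** Let $\mathbb E_0$ denote expectation under $G(n,q_c)$. Put
$$\chi=\frac{(q_d-q_c)^2}{q_c(1-q_c)},\qquad\tau=\frac{\delta}{1-\delta}.$$
The likelihood ratios of $\operatorname{Bernoulli}(q_d)$ and $\operatorname{Bernoulli}(p)$ at $A_e$ are
$$r_e=1+\sqrt\chi\,\xi_e,\qquad r_e^\circ=1-\tau\sqrt\chi\,\xi_e,$$
where the $\xi_e$ are independent with mean zero and variance one under $\mathbb E_0$. Let $L_\pi$ be the likelihood ratio given the partition $\pi$. For two partitions $\pi,\pi'$, let $Y$ count the pairs lying inside a part of both.

(i) Put $j_0=(\log n)^{2/3}$ and $K=(1+\varepsilon/4)K_{dc}$. Let $\mathcal E_\pi$ be the event that
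$$\sum_{e\subset S}\log r_e\le K\binom{|S|}2$$
for every subset $S$ of a part of $\pi$ with $|S|\ge j_0$. Under the planted law, Hoeffding's inequality bounds the probability that $\mathcal E_\pi$ fails by $n2^g\exp(-Cj_0^2)=o(1)$. Hence $\tilde L=\mathbb E_\pi[L_\pi\mathbf 1_{\mathcal E_\pi}]$ has $\mathbb E_0\tilde L\to1$. It suffices to show that $\mathbb E_0\tilde L^2\le1+o(1)$.

Fix $\pi$ and $\pi'$. There are $2(\delta N-Y)$ pairs inside a part of exactly one of them, and each contributes the factor $\mathbb E_0r_er_e^\circ=1-\tau\chi$. Each pair inside a part of neither contributes $1+\tau^2\chi$. Since $\delta^3N\to0$, the product of all these factors is at most
$$\exp\{-\chi\delta^2N+2\tau\chi Y+o(1)\}.$$
A cell $S$ of size $j$ contributes $(1+\chi)^{\binom j2}$. For $j\ge j_0$, we instead keep the constraint that $\mathcal E_\pi$ places on $S$, which bounds the contribution by $\exp\{K\binom j2\}$. Thus
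$$\mathbb E_0\tilde L^2\le\mathrm e^{-\chi\delta^2N+o(1)}\ \mathbb E\prod_S\omega(|S|),$$
where
$$\omega(j)=\mathrm e^{2\tau\chi\binom j2}\times\begin{cases}(1+\chi)^{\binom j2},&j<j_0,\\ \mathrm e^{K\binom j2},&j\ge j_0.\end{cases}$$

For $3\le j<j_0$, the $j$th term of (11) is $n^{2-j+o(j)}$. For $j\ge j_0$, it is at most $n^{2-\varepsilon j/4+o(j)}$, because $Kg/2\le(1-\varepsilon/4)\log n$. So (11) holds. Finally, $\omega(2)-1=\chi+O(\delta)$, and Lemma A.1 gives $\mathbb E_0\tilde L^2\le1+o(1)$.

(ii) Here $L_\pi=\prod_B(1+\phi_B)$, where
$$\phi_B=\delta\prod_{e\in B}r_e+(1-\delta)\prod_{e\in B}r_e^\circ-1=\sum_{F\subset B,\ |F|\ge2}\big(\delta+(1-\delta)(-\tau)^{|F|}\big)\chi^{|F|/2}\prod_{e\in F}\xi_e.$$
The linear terms vanish by the choice of $p$. Moreover,
$$\mathbb E_0\phi_B^2\le\sigma^2:=4\delta^2(1+\chi)^{h^2}=n^{-1-2\varepsilon+o(1)}.$$

Join a block of $\pi$ to a block of $\pi'$ when they share a pair. This bipartite graph has maximum degree at most $h^2$, so each block lies in at most $(\mathrm eh^2)^j$ connected sets of size $j$. Expanding $L_\pi L_{\pi'}$ and factorising over connected components gives
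$$\mathbb E_0L_\pi L_{\pi'}\le\exp\Big\{\sum_{\mathcal C\text{ connected}}\Big|\mathbb E_0\prod_{B\in\mathcal C}\phi_B\Big|\Big\}.$$
Blocks of the same partition are disjoint. Applying the Cauchy–Schwarz inequality between the two sides therefore bounds the term for $\mathcal C$ by $\sigma^{|\mathcal C|}$. Sets of size at least four contribute at most
$$2n^2\sum_{j\ge4}(\mathrm eh^2\sigma)^j=n^{-4\varepsilon+o(1)}.$$

Single blocks contribute zero. A connected set of size two or three contains a block with only one neighbour in the set. Since $\phi_B$ has no linear terms, the set contributes zero unless these two blocks share at least two pairs.

Suppose the block between distinct parts $a,b$ of $\pi$ shares two pairs with one block of $\pi'$. Then either $a$ or $b$ contains a pair counted by $Y$, or some part of $\pi'$ meets both $a$ and $b$. Including the diagonal blocks, at most $(Y+2h)n$ blocks of $\pi$ qualify. Sets of size two or three therefore contribute at most $(Y+1)n^{-2\varepsilon+o(1)}$.

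For large $n$ we obtain $\mathbb E_0L_\pi L_{\pi'}\le\exp\{(Y+1)n^{-\varepsilon}\}$. Lemma A.1, with $g=h$ and $\omega(j)=\exp\{n^{-\varepsilon}\binom j2\}$, shows that the average over $\pi,\pi'$ is $1+o(1)$. ∎

**Proof of the lower bounds in Theorems 2.1–2.3.** Fix $c$. Form $s$ groups of $n_0$ nodes, where $n_0\sim n/s$ is a multiple of $h$ and of the part sizes used below. Choose $n_0$ so that the leftover nodes number at least $h$ and at most $(\log n)^{O(1)}$.

Give shape $c$ to the pairs inside each group. Distribute the other $s-1$ shapes over the $\binom s2$ pairs of groups, using each at least once. Give one shape other than $c$ to all pairs that touch a leftover node. With heights $q$, this *base model* lies in $\Theta_h$ for large $n$.

Now apply either construction of Lemma 3.3 independently inside each group, with parts of size at least $h$. Pairs with edge probability $q_d$ join shape $d$, and height $c$ becomes $p(\delta)$. In construction (ii), discard the event, of vanishing probability, that more than a fraction $\sqrt\delta$ of the pairs change shape. This gives a prior on $\Theta_h$ under which $\alpha_c(w)=1/s+o(1)$. The resulting law of $A$ is within $o(1)$ of the base model in total variation.

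Suppose two such priors, or one of them and the base model, have values of $\theta_c$ that differ by $\Delta$. Any estimator errs by at least $\Delta/2$ with probability at least $1/2-o(1)$ under one of the two. Hence
$$R_c\ge(1-o(1))\,\frac{\Delta}{2s}.\tag{13}$$

Let $d=c\pm1$ satisfy $hK_{dc}\le(2-\varepsilon)\log n$, and let $0<\varepsilon'<\varepsilon$. Use construction (i) with $g=\lfloor(2-\varepsilon')\log n/K_{dc}\rfloor\ge h$. This is allowed because $\log n_0\sim\log n$. Then
$$p-q_c=\mp\,(2-\varepsilon'+o(1))\,s\,\gamma_c^\pm\,\frac{\log n}{n}.$$

For Theorem 2.1(ii), choose neighbours with $K_{dc}=\kappa$, and apply (13) to this prior and the base model. For Theorem 2.2, apply (13) to the priors for $d=c+1$ and $d=c-1$, using the base model in place of a missing neighbour. Then let $\varepsilon'\downarrow0$. For Theorem 2.3, construction (ii) gives $\Delta\asymp n^{-1/2-\varepsilon}$, and $\varepsilon$ may be taken arbitrarily small.

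If $h$ divides $n$ and all communities must have exactly $h$ nodes, round $g$ down to a multiple of $h$ and subdivide. This reduces $g$ by a factor of at most two, and by a factor $1+o(1)$ when $h=o(\log n)$. ∎
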